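# A SQUARE ROOT LAW FOR VARIABLE METRIC METHODS WITH EXACT LINE SEARCHES ON DECOMPOSED CONVEX PROGRAMS WITH TWO NONLINEAR VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract** Wakahara, Fukushima and Ibaraki eliminate the linear variables of a nonlinear program by means of a quadratic perturbation with parameter $\varepsilon$ and a quadratic penalty with parameter $M$. In their experiments the cost of the reduced problem depended on neither parameter. We ask how fast this cost can grow for one fixed problem. We answer the question, up to logarithmic factors, for variable metric methods with exact line searches. We assume two nonlinear variables, an objective strongly convex in them, convex constraints that are all penalized, and a feasible starting point. A fixed accuracy is then reached in $O(\sqrt M\log^3M)$ iterations, uniformly in $\varepsilon\le1$. Conversely, a nondegenerate problem with one linear variable needs $\Omega((M/\varepsilon)^{1/3})$ iterations, from an open set of starting data, whenever $\mathrm{const}/\sqrt M\le\varepsilon\le1/10$. At the lower end of this range the count is $\Omega(\sqrt M)$. The proofs also show that, on strongly convex functions of two variables with condition number $\kappa$, the BFGS method with exact line searches has worst-case cost $\sqrt\kappa$ up to logarithmic factors.

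## 1. Introduction

Consider a program with nonlinear variables $\mathbf x\in R^n$ and linear variables $\mathbf y\in R^N$,

$$\begin{array}{ll}\text{minimize}&f(\mathbf x)+\mathbf c^T\mathbf y\\ \text{subject to}&\mathbf g(\mathbf x)+\mathbf A^T\mathbf y\le\mathbf b,\end{array}\tag{1.1}$$

where $f:R^n\to R$ and $\mathbf g:R^n\to R^\ell$ are of class $C^2$. The decomposition approach of Wakahara, Fukushima and Ibaraki [14] replaces the value of the linear part by the differentiable function

$$\hat\phi(\mathbf x;\varepsilon,M)=\min_{\mathbf y,\mathbf z}\Big\{\mathbf c^T\mathbf y+\frac\varepsilon2\|\mathbf y\|^2+\frac M2\|\mathbf z\|^2\ \Big|\ \mathbf A^T\mathbf y-\mathbf z\le\mathbf b-\mathbf g(\mathbf x)\Big\},\tag{1.2}$$

and passes the reduced problem

$$\text{minimize}\quad F(\mathbf x)=f(\mathbf x)+\hat\phi(\mathbf x;\varepsilon,M)\tag{1.3}$$

to a general-purpose code. (Further constraints on $\mathbf x$ alone are allowed in [14], but not here.) Under second-order sufficiency, linear independence of the active gradients and strict complementarity, the error is shown there to be $O(\varepsilon+1/M)$.

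In the experiments of [14], this accuracy came free of charge. Sixteen parameter pairs, with each parameter ranging over three orders of magnitude, all led to 16 or 17 iterations. The observation was left unexplained. It resembles later experience with the BFGS method, which often works well on nonsmooth functions and their ill-conditioned smoothings [1, 6].

This paper studies the opposite question: *for one fixed problem (1.1), how fast can the number of variable metric iterations on (1.3) grow, and which way of letting $\varepsilon\to0$ and $M\to\infty$ attains that growth?* For strongly convex $f$, convex $\mathbf g$, exact line searches and a feasible starting point, we prove the following.

1. If $n=2$, a fixed accuracy is reached in $O(\sqrt M\log^3M)$ iterations, uniformly in $\varepsilon\le1$ (Theorem 3.2).
2. There is a problem with $n=2$, $N=1$ and $\ell=2$, satisfying the three regularity conditions above, on which the iterates spend $\Theta((M/\varepsilon)^{1/3})$ steps crossing a fixed arc far from the solution. This holds for an open set of starting data and for $\mathrm{const}/\sqrt M\le\varepsilon\le1/10$ (Theorem 5.1).

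Thus the exponent $1/2$ is exact, and it is attained when $\varepsilon$ is a suitable multiple of $M^{-1/2}$. The dependence on $\varepsilon$ is not an effect of conditioning, since the condition number is $O(M)$ uniformly in $\varepsilon$. The penalty holds the iterates near the boundary of the implicit constraint set, and the perturbation determines their speed along it. We also note that the count is bounded, for the BFGS method and every $n$, when $\mathbf A$ has independent columns (Proposition 2.1).

Let us compare these results with earlier work, writing $\kappa$ for the condition number. Powell [10] proved convergence with exact line searches on uniformly convex functions, and Dixon [3] showed that the members of the Broyden family then generate the same points. The best global bound known to us without a Lipschitz Hessian is that of Jin, Jiang and Mokhtari [5], which gives a rate $1-\Omega(1/\kappa)$ per iteration after an initial phase. For two variables, Theorem 3.1 replaces $\kappa$ by $\sqrt\kappa$ up to logarithms. Recent upper bounds for quadratic penalty methods with other inner solvers are given in [4].

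The classical lower bound of order $\sqrt\kappa$ [8] requires the dimension to grow with $\kappa$. In the plane, cutting plane methods need only logarithmically many gradients. Powell's slow two-variable examples [11] use unit steps and a badly scaled initial matrix. We know of no earlier lower bound polynomial in $\kappa$ for exact line searches, fixed dimension and a fixed initial matrix.

Two ideas are borrowed. The fact that, in the plane, each gradient is parallel to the difference of the two preceding ones is the starting point of Powell's analysis in [12]. Orbits that repeat up to a symmetry appear in nonconvex counterexamples such as that of Mascarenhas [7].

Section 2 defines the methods and estimates the conditioning of (1.3). Section 3 proves the upper bound by an area argument in the plane of gradients. Section 4 describes the motion of the iterates along a curved boundary, and Section 5 derives the lower bound from it. Section 6 contains closing remarks.

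## 2. Formulation and Conditioning

Let $F$ be differentiable and strongly convex. For a sequence $\{\mathbf x^k\}$ we write

$$F_k=F(\mathbf x^k),\quad \mathbf q^k=\nabla F(\mathbf x^k),\quad \mathbf s^k=\mathbf x^{k+1}-\mathbf x^k,\quad \mathbf r^k=\mathbf q^{k+1}-\mathbf q^k .$$

By a *variable metric method* we mean any method in which $\mathbf x^{k+1}$ minimizes $F$ on the line through $\mathbf x^k$ with direction $\mathbf d^k=-\mathbf H_k\mathbf q^k$, where the matrices $\mathbf H_k$ are symmetric positive definite and satisfy $\mathbf H_{k+1}\mathbf r^k=\mathbf s^k$. The BFGS and DFP methods with exact line searches are examples. If $\mathbf q^k=\mathbf 0$, the sequence remains at $\mathbf x^k$. Before that happens, we have

$$(\mathbf q^{k+1})^T\mathbf s^k=0,\qquad(\mathbf r^k)^T\mathbf d^{k+1}=-(\mathbf s^k)^T\mathbf q^{k+1}=0.\tag{2.1}$$

For $n=2$, these relations determine the sequence from $\mathbf x^0$ and the first search line. They are invariant under affine changes of variables and positive scaling of $F$.

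We measure conditioning through

$$D_F(\mathbf x,\mathbf x')=F(\mathbf x)-F(\mathbf x')-\nabla F(\mathbf x')^T(\mathbf x-\mathbf x')$$

and the inequalities

$$D_F(\mathbf x,\mathbf x')\ge\frac\mu2\|\mathbf x-\mathbf x'\|^2\quad\text{for all }\mathbf x,\mathbf x',\tag{2.2}$$

$$D_F(\mathbf x,\mathbf x')\ge\frac1{2L}\|\nabla F(\mathbf x)-\nabla F(\mathbf x')\|^2\quad\text{whenever }F(\mathbf x),F(\mathbf x')\le F_0,\tag{2.3}$$

where $0<\mu\le L$. Every $\mu$-strongly convex function with $L$-Lipschitz gradient on $R^n$ satisfies both.

For problem (1.1) we make the following assumption.

**(A)** The function $f$ is $\mu$-strongly convex, each $g_i$ is convex, and $0<\varepsilon\le1\le M$. The linear program obtained from (1.1) by fixing $\mathbf x=\mathbf x^0$ has an optimal solution.

Let $\sigma\ge0$ be the least eigenvalue of $\mathbf A^T\mathbf A$, and put

$$M_*=(1/M+\sigma/\varepsilon)^{-1}\le M.$$

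**Lemma 2.1** *Under (A), the function $F$ of (1.3) satisfies (2.2) and (2.3) with $L=C(1+M_*)$, and $F_0-\min F\le C$. Here $C$ depends only on problem (1.1) and $\mathbf x^0$.*

**Proof.** By quadratic programming duality, $\hat\phi(\mathbf x;\varepsilon,M)=\Psi(\mathbf g(\mathbf x))$, where

$$\Psi(\mathbf v)=\max_{\mathbf u\ge\mathbf 0}\Big\{(\mathbf v-\mathbf b)^T\mathbf u-\frac1{2\varepsilon}\|\mathbf A\mathbf u+\mathbf c\|^2-\frac1{2M}\|\mathbf u\|^2\Big\}.$$

The maximand is strongly concave with modulus $1/M_*$. Hence $\Psi$ is convex, and its gradient, which is the maximizer, is $M_*$-Lipschitz [9]. Let $\mathbf u,\mathbf u'$ be the maximizers belonging to $\mathbf x,\mathbf x'$. Then

$$\begin{aligned}D_F(\mathbf x,\mathbf x')&=D_f(\mathbf x,\mathbf x')+\sum_iu_i'D_{g_i}(\mathbf x,\mathbf x')+D_\Psi(\mathbf g(\mathbf x),\mathbf g(\mathbf x'))\\&\ge\frac\mu2\|\mathbf x-\mathbf x'\|^2+\frac1{2M_*}\|\mathbf u-\mathbf u'\|^2,\end{aligned}\tag{2.4}$$

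which proves (2.2).

By (A), there is $\bar{\mathbf u}\ge\mathbf 0$ with $\mathbf A\bar{\mathbf u}+\mathbf c=\mathbf 0$. The solution of (1.2) is $\mathbf y=-\mathbf A(\mathbf u-\bar{\mathbf u})/\varepsilon$, $\mathbf z=\mathbf u/M$. Its feasibility gives $\mathbf c^T\mathbf y\ge\bar{\mathbf u}^T(\mathbf g(\mathbf x)-\mathbf b-\mathbf z)$, and therefore

$$F(\mathbf x)\ge f(\mathbf x)+\bar{\mathbf u}^T(\mathbf g(\mathbf x)-\mathbf b)+\frac{\|\mathbf u-\bar{\mathbf u}\|^2}{2M_*}-\frac{\|\bar{\mathbf u}\|^2}{2M}.\tag{2.5}$$

On the other hand, $F_0\le f(\mathbf x^0)+\mathbf c^T\mathbf y^0+\|\mathbf y^0\|^2/2$ for any fixed $\mathbf y^0$ feasible at $\mathbf x^0$. So (2.5) shows that $F_0-\min F=O(1)$, that the set $\{F\le F_0\}$ lies in a fixed ball, and that $\|\mathbf u\|^2=O(1+M_*)$ on this set. Since $\nabla F=\nabla f+\nabla\mathbf g\,\mathbf u$, on this set we have

$$\|\nabla F(\mathbf x)-\nabla F(\mathbf x')\|^2=O\big((1+M_*)\|\mathbf x-\mathbf x'\|^2+\|\mathbf u-\mathbf u'\|^2\big).$$

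Comparison with (2.4) gives (2.3). □

A standard argument now settles the case $\sigma>0$.

**Proposition 2.1** *Let (A) hold, let the columns of $\mathbf A$ be linearly independent, and fix $\mathbf H_0$. For any $n$, the BFGS method with exact line searches satisfies $F_k-\min F\le Ce^{-ck}$, with $C,c>0$ independent of $\varepsilon$ and $M$.*

**Proof.** Since $M_*\le1/\sigma$, we may take $L$ independent of the parameters. Let $\theta_k$ be the angle between $\mathbf d^k$ and $-\mathbf q^k$, and let $\psi_k=\operatorname{tr}\mathbf H_k^{-1}+\log\det\mathbf H_k>0$. The inequality of Byrd and Nocedal [2] states that

$$\psi_{k+1}\le\psi_k+\frac{\|\mathbf r^k\|^2}{(\mathbf r^k)^T\mathbf s^k}-\log\frac{(\mathbf r^k)^T\mathbf s^k}{\|\mathbf s^k\|^2}-1+\log\cos^2\theta_k .$$

The first fraction is at most $L$, and the second is at least $\mu$. Thus the geometric mean of $\cos^2\theta_0,\dots,\cos^2\theta_{k-1}$, and hence their arithmetic mean, is at least $\mu e^{-\psi_0-L}$. The assertion follows from

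$$F_j-F_{j+1}\ge\frac{\|\mathbf r^j\|^2}{2L}\ge\frac{\|\mathbf q^j\|^2\cos^2\theta_j}{2L}\ge\frac\mu L\cos^2\theta_j\,(F_j-\min F).\qquad\Box$$

The test problems of [14] have square $10\times10$ blocks. If those blocks were nonsingular, then $M_*\le\varepsilon/\sigma$ however large $M$ was, which is a plausible cause of the reported behavior. We cannot assert more, because the matrices are not listed and the runs used a successive quadratic programming code with additional constraints.

## 3. Upper Bound

In this section $F$ is any differentiable function on $R^2$ satisfying (2.2) and (2.3), and $\kappa=L/\mu$. After shifting $F$ and scaling $F$ and $\mathbf x$, we may assume that $\mu=1$, $L=\kappa$, $\min F=0$ and $F_0=1$. Fix $\tau\in(0,1)$ and an index $K$ with $F_K>\tau$. Our task is to bound $K$. Implied constants in the two lemmas below are absolute.

Put $a_k=\|\mathbf q^k\|$, $\Delta_k=F_k-F_{k+1}$ and $\delta_k=-(\mathbf q^k)^T\mathbf s^k$. From (2.2) and (2.3),

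$$2F_k\le a_k^2\le2\kappa F_k.\tag{3.1}$$

By (2.1), we have $\Delta_k=D_F(\mathbf x^k,\mathbf x^{k+1})$ and $\delta_k-\Delta_k=D_F(\mathbf x^{k+1},\mathbf x^k)$. Using (2.3), and then the geometric mean of (2.2) and (2.3), we obtain

$$\Delta_k\ge\frac{\|\mathbf r^k\|^2}{2\kappa},\qquad\min\{\Delta_k,\ \delta_k-\Delta_k\}\ge\frac{\|\mathbf s^k\|\,\|\mathbf r^k\|}{2\sqrt\kappa}.\tag{3.2}$$

Let $k\le K-2$. Both $\mathbf q^{k+2}$ and $\mathbf r^k$ are orthogonal to $\mathbf d^{k+1}$, so that

$$\mathbf q^{k+2}=\lambda_k\mathbf r^k\tag{3.3}$$

for some scalar $\lambda_k$. The numbers $w_k=|\det(\mathbf q^k,\mathbf q^{k+1})|$ therefore satisfy

$$w_k=\frac{a_{k+1}\delta_k}{\|\mathbf s^k\|},\qquad w_{k+1}=|\lambda_k|w_k=\frac{a_{k+2}w_k}{\|\mathbf r^k\|}.\tag{3.4}$$

We call an index $k\in\{1,\dots,K-2\}$ *regular* if

$$a_k\le2a_{k+1},\qquad\|\mathbf r^k\|\ge a_{k+1}/3,\qquad a_{k+2}\le2a_{k+1}.\tag{3.5}$$

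Let $K_{\rm reg}$ be the number of regular indices. We show first that they occur often, and then that they cannot be numerous.

**Lemma 3.1** $K=O\big((K_{\rm reg}+1)\log(2\kappa)+\log(1/\tau)\big)$.

**Proof.** Say that $k$ is of type I if one of the first two conditions in (3.5) fails, and of type II if only the third fails. If $a_{k+2}>2a_{k+1}$, then $k+1$ satisfies the first two conditions. Hence type II is never followed immediately by type I. Each maximal interval of irregular indices thus consists of a run of type I followed by a run of type II, either of which may be empty.

By (3.1), $a_j\le\sqrt\kappa\,a_i$ for $j\ge i$. A run of type II therefore has length at most $\log_2\sqrt\kappa$.

For type I, put $\pi_k=w_k/(a_k^2a_{k+1})\le1/a_k$. From (3.4) and (3.2),

$$\pi_{k+1}=\frac{a_k^2}{\|\mathbf r^k\|a_{k+1}}\,\pi_k=\frac{\delta_k}{\|\mathbf s^k\|\,\|\mathbf r^k\|\,a_{k+1}}\ge\frac1{\sqrt\kappa\,a_{k+1}}.$$

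If $a_k>2a_{k+1}$, then $\|\mathbf r^k\|<3a_k/2$. If $\|\mathbf r^k\|<a_{k+1}/3$, then $a_k>2a_{k+1}/3$. In both cases $\pi_{k+1}\ge\frac43\pi_k$. So a run $i,\dots,j-1$ of type I satisfies

$$(4/3)^{j-i}\le\pi_j/\pi_i\le\sqrt\kappa\,a_i/a_j\le\kappa\sqrt{F_i/F_j}.$$

The terms $\log(F_i/F_j)$ of the different runs add up to at most $\log(1/\tau)$. Summing over the at most $K_{\rm reg}+1$ intervals completes the proof. □

**Lemma 3.2** $K_{\rm reg}=O\big(\sqrt\kappa\,\log(2\kappa)\log(2\kappa/\tau)\big)$.

**Proof.** We attach to each regular index a parallelogram in the plane of gradients, and show that the parallelograms overlap little.

Let $k$ be regular, so that $|\lambda_k|\le6$. Parametrize the triangle with vertices $\mathbf q^k,\mathbf q^{k+1},\mathbf q^{k+2}$ by

$$\mathbf q=\mathbf q^{k+1}+\alpha(\mathbf q^k-\mathbf q^{k+1})+\beta(\mathbf q^{k+2}-\mathbf q^{k+1}),\qquad\alpha,\beta\ge0,\quad\alpha+\beta\le1.$$

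By (3.3), this affine map has Jacobian $\pm w_k$, and its extension to the plane sends $(\lambda_k,1)$ to the origin. Let $S_k$ be the image of the square $[1/20,1/10]^2$. Its area is $w_k/400$, and (3.5) gives

$$0.4\,a_{k+1}\le\|\mathbf q\|\le1.6\,a_{k+1},\qquad\mathbf q\in S_k.\tag{3.6}$$

The point $t\mathbf q$ has coordinates $t(\alpha,\beta)+(1-t)(\lambda_k,1)$. Hence it lies in the triangle whenever $\mathbf q\in S_k$ and $|t-1|\le1/200$.

The conjugate $F^*$ is finite and differentiable by (2.2). Put

$$V(\mathbf q)=F(\nabla F^*(\mathbf q)),\qquad E_k(\mathbf q)=F_{k+1}+F^*(\mathbf q)-\mathbf q^T\mathbf x^{k+1}.$$

The function $E_k$ is convex and nonnegative, and takes the values $\delta_k-\Delta_k$, $0$, $\Delta_{k+1}$ at the three vertices. On the triangle it is thus at most

$$e_k=\delta_k+\Delta_{k+1}.$$

Convexity of $t\mapsto E_k(t\mathbf q)$ now gives $|\mathbf q^T\nabla E_k(\mathbf q)|\le200e_k$ on $S_k$. Moreover,

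$$V(\mathbf q)-F_{k+1}=\mathbf q^T\nabla E_k(\mathbf q)-E_k(\mathbf q).$$

Writing $I_k=[F_{k+2},F_k]$, we conclude that

$$|V(\mathbf q)-v|\le202\,e_k,\qquad\mathbf q\in S_k,\quad v\in I_k.\tag{3.7}$$

Give $S_k$ the weight

$$\nu_k=\frac{|I_k|}{e_k}=\frac{\Delta_k+\Delta_{k+1}}{\delta_k+\Delta_{k+1}}\ge\frac{\Delta_k}{\delta_k}.$$

If $\mathbf q\in S_k$, then (3.1), (3.2), (3.5) and (3.6) imply

$$e_k\ge\frac{a_{k+1}^2}{18\kappa}\ge\frac{\|\mathbf q\|^2}{50\kappa},\qquad F_k\le2a_{k+1}^2\le13\|\mathbf q\|^2.$$

No number is interior to more than two of the intervals $I_k$. So, for each $\mathbf q\ne\mathbf 0$, inequality (3.7) yields

$$\sum_{k:\ \mathbf q\in S_k}\nu_k\le2\int_0^{13\|\mathbf q\|^2}\frac{203\,dv}{|V(\mathbf q)-v|+\|\mathbf q\|^2/(50\kappa)}\le812\log(1+650\kappa).\tag{3.8}$$

On the other hand, by (3.6), (3.4), (3.2) and (3.5),

$$\nu_k\int_{S_k}\frac{d\mathbf q}{\|\mathbf q\|^2}\ge\frac{\Delta_k}{\delta_k}\cdot\frac{w_k}{1024\,a_{k+1}^2}=\frac{\Delta_k}{1024\,\|\mathbf s^k\|a_{k+1}}\ge\frac1{6144\sqrt\kappa}.\tag{3.9}$$

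All the sets $S_k$ lie in the annulus $0.4\sqrt{2\tau}\le\|\mathbf q\|\le1.6\sqrt{2\kappa}$. Its measure with respect to $d\mathbf q/\|\mathbf q\|^2$ is $2\pi\log(4\sqrt{\kappa/\tau})$. Integrating (3.8) over the annulus and comparing with (3.9) proves the lemma. □

The two lemmas give the following bound, which does not depend on $\mathbf H_0$.

**Theorem 3.1** *Let $F:R^2\to R$ be differentiable and satisfy (2.2) and (2.3), and let $\kappa=L/\mu$ and $0<\tau<1$. Every variable metric method satisfies $F_k-\min F\le\tau(F_0-\min F)$ for all*

$$k\ge C\sqrt\kappa\,\log^2(2\kappa)\,\log(2\kappa/\tau),$$

*where $C$ is an absolute constant.*

Combining this with Lemma 2.1, we obtain the upper bound for the reduced problem.

**Theorem 3.2** *Let $n=2$ and let (A) hold. For $0<\tau<1$, every variable metric method applied to (1.3) reaches $F_k-\min F\le\tau$ within*

$$C\sqrt{1+M_*}\,\log^2(2+M_*)\,\log\frac{2+M_*}\tau$$

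*iterations, where $C$ depends only on problem (1.1) and $\mathbf x^0$. For fixed $\tau$, this is $O(\sqrt M\log^3M)$ as $M\to\infty$, uniformly in $\varepsilon$.*

## 4. Motion along a Curved Boundary

We now show that a variable metric method can be caught at a penalized curved boundary. There it repeats a pattern of three short steps forward and one backward. We begin with the model function

$$\Phi(\xi,\eta)=-\xi+\tfrac12(\xi^2-\eta)_+^2,$$

where $(v)_+=\max\{v,0\}$. The shears

$$(\xi,\eta)\mapsto(\xi+a,\ \eta+2a\xi+a^2)\tag{4.1}$$

change $\Phi$ only by a constant. A point $(\xi,\eta)$ together with a search line through it is said to have *state* $(u,m)$ if $\xi^2-\eta=u$ and the line has slope $2\xi+m$. States are invariant under (4.1).

Let us compute one step of (2.1) from a state with $u\ge0$. We may take $\xi=0$. The derivative of $\Phi$ along the line is

$$-1+(u-m\xi+\xi^2)_+(2\xi-m).$$

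It has exactly one zero, namely $\zeta=(p+m)/2$, where $p>0$ solves

$$R(p)=\frac{m^2}4-u,\qquad R(p):=\frac{p^2}4-\frac1p.\tag{4.2}$$

Note that $R$ increases strictly from $-\infty$ to $+\infty$ on $(0,\infty)$. The new value of $u$ is $u'=1/p$, and

$$u'-u=\frac{p^2-m^2}4=\frac{\zeta(p-m)}2.\tag{4.3}$$

The gradient changes by $(2\zeta u',\,u-u')$. If $u'\ne u$, the next line has slope $2\zeta u'/(u'-u)$, and the new state is

$$(u',m')=\Big(\frac1p,\ \frac{4u}{p-m}\Big).\tag{4.4}$$

**Lemma 4.1** *Let $\mathcal B=[0,1/8]\times[0,1/6]$. From every state in $\mathcal B$, four successive steps are defined, each with $u'\ne u$. They lead to a state in the interior of $\mathcal B$, and their total advance in $\xi$ lies between $3.2$ and $5.75$.*

**Proof.** Each row of Table 1 starts from a box of states. The bounds on $p$ follow from (4.2) and the values

$$R(1.48)<-0.128,\quad R(1.6)=0.015,\quad R(1.04)<-0.69,\quad R(1.12)>-0.58,$$

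$$R(1.8)<0.26,\quad R(4)=3.75,\quad R(8)<16,\quad R(22)>120.9.$$

Table 1. Four steps of the model iteration

| Step | $u$ | $m$ | $m^2/4-u$ | $p$ | $\zeta$ |
|---|---|---|---|---|---|
| 1 | $[0,\,1/8]$ | $[0,\,1/6]$ | $[-0.125,\,0.007]$ | $(1.48,\,1.6)$ | $(0.74,\,0.89)$ |
| 2 | $[0.625,\,0.68]$ | $[0,\,0.39]$ | $[-0.68,\,-0.586]$ | $(1.04,\,1.12)$ | $(0.52,\,0.76)$ |
| 3 | $[0.89,\,0.97]$ | $[2.23,\,4.2]$ | $[0.27,\,3.52]$ | $(1.8,\,4)$ | $(2.01,\,4.1)$ |
| 4 | $[0.25,\,0.56]$ | $[-22,\,-8.24]$ | $[16.4,\,120.75]$ | $(8,\,22)$ | $(-0.07,\,0)$ |

In each row the ranges of $u$ and $u'=1/p$ are disjoint. For steps 1 and 2, substitution in (4.4) puts the new state in the next box.

In step 3 we have $1/4<u'<5/9<u$. Hence $m>p$ and $up>1$. By (4.3) and (4.4), $-m'=(m+p)/(1-u'/u)$. This number is at most $8.2/0.375<22$, and it exceeds

$$\frac{2p}{1-1/(up)}=\frac2u\cdot\frac{(up)^2}{up-1}\ge\frac8u>8.24.$$

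So the new state lies in the fourth box.

Step 4 gives $0<u'<1/8$ and $0<m'<2.24/16.24<1/6$. The bounds on $\zeta$ come from $\zeta=(p+m)/2$ in the first three rows and from (4.3) in the last. Adding them completes the proof. □

We next transfer this pattern to a general boundary. Let $G$ be a $C^2$ function on an open set $\mathcal O\subset R^2$. Let $\mathbf v(t)$, $0\le t\le S$, be an arc of the curve $G=0$ on which $\nabla G\ne\mathbf 0$, parametrized by length. We extend the parametrization slightly beyond its ends. At $\mathbf v(t)$ put

$$\mathbf e=\mathbf v'(t),\qquad\mathbf n=\nabla G/\|\nabla G\|^2,\qquad\chi=\tfrac12\mathbf e^T\nabla^2G\,\mathbf e,$$

and assume that $\chi>0$ on the arc. We consider differentiable strongly convex functions $F$ on $R^2$ such that

$$F=P+\frac W2\Big(G+\frac\rho W\Big)_+^2\quad\text{on }\mathcal O.\tag{4.5}$$

Here $W>0$, the functions $P$ and $\rho$ are $C^2$, and $\|\nabla P\|$, $\|\nabla^2P\|$, $|\rho|$, $\|\nabla\rho\|$ are at most $B$. In the rest of this section, constants depend only on $G$, $\mathcal O$, the arc and $B$.

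Suppose that the *slope* $T(t)=-\nabla P(\mathbf v(t))^T\mathbf e(t)$ is positive, and define

$$h(t)=\Big(\frac T{W\chi^2}\Big)^{1/3},\qquad\omega(t)=(WT^2)^{-1/3}.$$

The *chart at $t$* is the affine coordinate system

$$\mathbf x=\mathbf v+h\xi\,\mathbf e-\chi h^2\eta\,\mathbf n.$$

We say that iterate $k$ has state $(u,m)$ at $t$ if, in this chart, $\mathbf x^k=(0,-u)$ and $\mathbf d^k$ is parallel to $(1,m)$.

**Lemma 4.2** *There is $\omega_0>0$ with the following property. Suppose that $t\in[0,S]$, that $\omega(t)\le\omega_0$, and that iterate $k$ has a state at $t$ within distance $\omega_0$ of $\mathcal B$. Then iterate $k+4$ has a state in $\mathcal B$ at some $t'>t$ with*

$$3\le\int_t^{t'}\frac{ds}{h(s)}\le6,$$

*and the points $\mathbf x^k,\dots,\mathbf x^{k+4}$ lie within $7h(t)$ of $\mathbf v(t)$.*

**Proof.** If not, there is a sequence of counterexamples in which $\omega\to0$ and the states converge to a point of $\mathcal B$. All limits below refer to this sequence. We have

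$$W\chi^2h^4=Th,\qquad\frac hT=O(\omega),\qquad\frac1{W\chi h^2}=O(\omega),$$

and $h\to0$ because $T\le B$. In the chart at $t$,

$$\frac{F-P(\mathbf v)}{Th}=\frac{P-P(\mathbf v)}{Th}+\frac12\Big(\frac G{\chi h^2}+\frac\rho{W\chi h^2}\Big)_+^2.$$

On bounded sets, the first term on the right has gradient $(-1,0)+O(h/T)$. By Taylor's formula, $G/(\chi h^2)$ tends to $\xi^2-\eta$ together with its first derivatives. The term containing $\rho$ tends to zero in the same sense. Thus the rescaled functions and their gradients converge to $\Phi$ and $\nabla\Phi$, uniformly on bounded sets.

The rescaled functions are convex, and $\Phi$ has a unique minimizer on the limiting search line. Hence the line minimizers converge. The gradient differences then converge to a vector that is nonzero by Lemma 4.1, so the next search lines converge by (2.1). Repeating this argument, we see that four steps converge to the four model steps. In particular, the assertion about $7h(t)$ holds eventually.

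It remains to change the chart. Let $t'=t+ah$ with $a$ bounded. Since $T$ is Lipschitz and $h/T\to0$, we have $h(t')/h(t)\to1$. Differentiating $G(\mathbf v(t))=0$ twice gives $\nabla G^T\mathbf v''=-2\chi$. Therefore, in the chart at $t$, the origin of the chart at $t'$ tends to $(a,a^2)$, and its basis vectors tend to $(1,2a)$ and $(0,1)$. The change of charts thus tends to the shear (4.1), uniformly for bounded $a$.

By the intermediate value theorem, we can choose $a$, tending to the total model advance, so that $\mathbf x^{k+4}$ has first coordinate zero in the chart at $t'$. Its state at $t'$ tends to an interior point of $\mathcal B$. The integral of $1/h$ tends to a number in $[3.2,5.75]$. This contradicts the choice of the sequence. □

**Theorem 4.1** *There is a constant $C_0$ with the following property. Let $F$ be as in (4.5), with $T\ge C_0W^{-1/2}$ on $[0,S]$, and apply a variable metric method to $F$. Suppose that, for some $t_0\in[0,S/2]$, the iterate $\mathbf x^{k_0}$ lies on the normal at $\mathbf v(t_0)$ within distance $B/W$ of that point, and that its search line makes an angle at most $B/W$ with the tangent there. Put*

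$$J=\int_{t_0}^S\Big(\frac{W\chi(t)^2}{T(t)}\Big)^{1/3}dt.$$

*Then there is $k_1$ with $J/2\le k_1-k_0\le2J$ such that $\mathbf x^{k_0},\dots,\mathbf x^{k_1}$ are within $O(W^{-1/3})$ of the arc, and $\mathbf x^{k_1}$ is within $O(W^{-1/3})$ of $\mathbf v(S)$.*

**Proof.** We have $\omega\le C_0^{-2/3}$ on the arc. The initial state has $u=O(1/(Wh^2))$ and $m=O(1/(Wh))$, both of which are $O(\omega)$. Since $(0,0)\in\mathcal B$, Lemma 4.2 applies repeatedly when $C_0$ is large. It produces $t_0<t_1<\cdots$ such that iterate $k_0+4j$ has a state in $\mathcal B$ at $t_j$ for $j\ge1$.

Let $j$ be the first index with $t_j\ge S$, and put $k_1=k_0+4j$. Then $3(j-1)\le J\le6j$. Because $W\ge C_0^2/B^2$ and $T\le B$, a large $C_0$ also ensures $J\ge6$. The bounds on $k_1-k_0$ follow, and the distance estimates follow from $h=O(W^{-1/3})$. □

The theorem makes no assumption on the sign of the normal derivative of $P$. The iterates follow the boundary even where a step into the region $G<0$ would reduce $F$ by a fixed amount. The next section exploits this.

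## 5. Lower Bound

Let

$$Q(\mathbf x)=\tfrac12\|\mathbf x\|^2+64(1-x_1)_+^3+3(4-x_2)_+^3,\qquad G(\mathbf x)=\tfrac1{10}(\|\mathbf x\|^2-25),$$

and consider the following instance of (1.1):

$$\begin{array}{ll}\text{minimize}&Q(\mathbf x)-x_1+y\\ \text{subject to}&x_1-y\le0,\\&G(\mathbf x)-x_1+y\le0.\end{array}\tag{5.1}$$

All the functions are convex and $C^2$, and $Q$ is strongly convex with modulus 1. The linear part is feasible exactly on the disk $\|\mathbf x\|\le5$, where its solution is $y=x_1$.

Since $Q(1,4)=17/2$, the minimizer of $Q$ satisfies $\|\mathbf x\|^2\le17$. At the solution of (5.1), therefore, only the first constraint is active, and its multiplier is 1. A nonzero direction tangent to that constraint has a nonzero $\mathbf x$-part. Hence second-order sufficiency, linear independence and strict complementarity all hold.

**Lemma 5.1** *Let $0<\varepsilon\le1/10$ and $M\ge2$. On $\mathcal O=\{\|\mathbf x\|<6\}$, the reduced function of (5.1) has the form (4.5), with*

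$$W=\frac{M(M+\varepsilon)}{2M+\varepsilon},\qquad P=Q+\frac\varepsilon2x_1^2-\frac{(1+\varepsilon x_1)^2}{2(M+\varepsilon)},\qquad\rho=-\frac{W(1+\varepsilon x_1)}{M+\varepsilon}.$$

*Moreover, $M/2\le W\le M$, and $B$ may be chosen independently of $\varepsilon$ and $M$.*

**Proof.** Here $\hat\phi$ is the minimum over $y$ of

$$y+\frac\varepsilon2y^2+\frac M2(x_1-y)_+^2+\frac M2(G-x_1+y)_+^2.$$

Replace $(x_1-y)_+^2$ by $(x_1-y)^2$. The first three terms then equal

$$P-Q+x_1+\frac{M+\varepsilon}2(y-y_0)^2,\qquad y_0=x_1-\frac{1+\varepsilon x_1}{M+\varepsilon}<x_1.$$

Minimizing over $y$ gives $P-Q+x_1+\frac W2(G-x_1+y_0)_+^2$. The minimizer is at most $y_0$, so it is also stationary for the original convex function, with the same value. The remaining assertions follow from the formulas. □

The next lemma shows that two ordinary steps bring the method into the position required by Theorem 4.1.

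**Lemma 5.2** *Let $(\mathbf x^0,\mathbf H_0)$ be sufficiently close to $(\mathbf 0,\mathbf I)$, and let $M$ be sufficiently large. Then, uniformly in $0<\varepsilon\le1/10$, the point $\mathbf x^2$ lies in any prescribed neighborhood of $(4,3)$, we have $G(\mathbf x^2)=O(1/M)$, and the search line at $\mathbf x^2$ makes an angle $O(1/M)$ with the line orthogonal to $\nabla G(\mathbf x^2)$.*

**Proof.** Put $\mathbf n=(4,3)^T/5$, $\mathbf e=(-3,4)^T/5$ and $U=(WG+\rho)_+$. Then

$$\nabla F=\nabla P+U\,(\nabla G+\nabla\rho/W).\tag{5.2}$$

Let $(\mathbf x^0,\mathbf H_0)\to(\mathbf 0,\mathbf I)$, $M\to\infty$ and $\varepsilon\to\varepsilon_0\in[0,1/10]$. Then $P$ tends to $P_0=Q+\varepsilon_0x_1^2/2$, and

$$\nabla P_0(\mathbf 0)=-240\,\mathbf n,\qquad\nabla P_0(5\mathbf n)=-U_0\mathbf n-T_0\mathbf e,$$

where $U_0=(2-16\varepsilon_0)/5\ge0.08$ and $T_0=(36+12\varepsilon_0)/5$.

The first search direction tends to a positive multiple of $\mathbf n$. The convex function $P_0$ decreases strictly on the segment from $\mathbf 0$ to $5\mathbf n$, while the penalty tends to infinity beyond $5\mathbf n$. Hence $\mathbf x^1\to5\mathbf n$. From (5.2) and $(\mathbf q^1)^T\mathbf d^0=0$ we get $U(\mathbf x^1)\to U_0$ and $\mathbf q^1\to-T_0\mathbf e$.

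By (2.1), the unit descent direction $\mathbf d=\mathbf d^1/\|\mathbf d^1\|$ tends to a positive multiple of $240\,\mathbf e+T_0\mathbf n$. Since the range of $\varepsilon_0$ is compact, the three numbers

$$U(\mathbf x^1),\qquad\nabla G(\mathbf x^1)^T\mathbf d,\qquad-(\mathbf q^1)^T\mathbf d$$

lie between fixed positive constants under the hypotheses of the lemma.

By (5.2), the derivative of $F(\mathbf x^1+s\mathbf d)$ is now at least $-C+cWs$ on a fixed interval $0\le s\le s_0$, with constants $C,c>0$. Thus $\|\mathbf s^1\|=O(1/M)$ and $0<U(\mathbf x^2)=O(1)$, which gives $G(\mathbf x^2)=O(1/M)$. Using (5.2) again, we find

$$\mathbf r^1=\big(U(\mathbf x^2)-U(\mathbf x^1)\big)\nabla G(\mathbf x^2)+O(1/M).$$

Finally, $\|\mathbf r^1\|\ge-(\mathbf q^1)^T\mathbf d$ is bounded away from zero, and $\mathbf d^2$ is orthogonal to $\mathbf r^1$. □

**Theorem 5.1** *There are positive constants $c_1,c_2,C_1$ and a neighborhood $\mathcal N$ of $(\mathbf 0,\mathbf I)$ with the following property. Suppose that*

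$$C_1M^{-1/2}\le\varepsilon\le1/10,$$

*and apply a variable metric method with $(\mathbf x^0,\mathbf H_0)\in\mathcal N$ to the reduced problem of (5.1). Then the iterates follow the circle $\|\mathbf x\|=5$ from near $(4,3)$ to near $(2,\sqrt{21})$, arriving at an index $k_1$ with*

$$c_1(M/\varepsilon)^{1/3}\le k_1\le c_2(M/\varepsilon)^{1/3}.$$

*For all $k\le k_1$ we have $F_k-\min F\ge3$. In particular, for $\varepsilon=C_1M^{-1/2}$, reducing the error below 3 takes $\Omega(\sqrt M)$ iterations.*

**Proof.** The hypothesis implies $M\ge100C_1^2$, so $M$ is as large as we need once $C_1$ is large. Take the arc of the circle in the first quadrant on which $x_1$ decreases from $4.5$ to $2$. The point $(4,3)$ is interior to its first half. On this arc $\chi=1/10$, $\mathbf e=(-x_2,x_1)^T/5$ and

$$T=\frac95x_1(4-x_2)_+^2+\frac{\varepsilon x_2}5\Big(x_1-\frac{1+\varepsilon x_1}{M+\varepsilon}\Big).$$

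Thus $T\ge2\varepsilon/5$ everywhere on the arc, and $T\ge C_0W^{-1/2}$ for large $C_1$. By Lemmas 5.1 and 5.2, Theorem 4.1 applies with $k_0=2$, with a suitable $B$, and with $\mathbf v(t_0)$ the radial projection of $\mathbf x^2$ onto the circle.

The lower bound on $T$ gives $J=O((M/\varepsilon)^{1/3})$. On the subarc $2\le x_1\le3$, whose length exceeds 1, we have $x_2\ge4$ and hence $T\le3\varepsilon$. This gives $J\ge(M/(600\varepsilon))^{1/3}$, and the bounds on $k_1$ follow.

Lastly, $F_{k_1}\ge P(\mathbf x^{k_1})\ge25/2-O(M^{-1/3})$, whereas $\min F\le F(1,4)\le8.55$. Since the values $F_k$ decrease, the proof is complete. □

The cubic terms in $Q$ lead the iterates onto an arc where $Q$ is constant, so that only the perturbation drives them forward. For quadratic data the same argument still gives unbounded growth. Indeed, take $Q=x_1^2+\frac12x_2^2-8x_1-6x_2$ in (5.1). The proof of Lemma 5.2 applies with $240$ replaced by $10$, with $U_0=(9-16\varepsilon_0)/5$ and with $T_0=12(1+\varepsilon_0)/5$. On a short arc through $(4,3)$ we have $T\ge1$. Applying Theorem 4.1 to a slightly shorter arc shows that a sufficiently small fixed accuracy costs $\Omega(M^{1/3})$ iterations, uniformly in $0<\varepsilon\le1/10$.

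We finish by showing that Theorem 3.1 is sharp, up to logarithms, within the usual class of globally smooth functions.

**Corollary 5.1** *For every sufficiently large $\kappa$ there is a strongly convex function on $R^2$, with Lipschitz gradient and condition number at most $\kappa$, on which every variable metric method started from $(\mathbf 0,\mathbf I)$ needs $\Omega(\sqrt\kappa)$ iterations to reduce the initial error by a factor of $100$.*

**Proof.** We use the interpolation theorem of Taylor, Hendrickx and Glineur [13]. It states that finitely many triples $(\mathbf x^i,\mathbf q^i,F_i)$ are the points, gradients and values of a convex function with $L'$-Lipschitz gradient on the whole space if

$$F_i-F_j-(\mathbf q^j)^T(\mathbf x^i-\mathbf x^j)\ge\|\mathbf q^i-\mathbf q^j\|^2/(2L')\quad\text{for all }i,j.$$

Take $F$ from Theorem 5.1 with $\varepsilon=C_1M^{-1/2}$. By Lemma 2.1, it satisfies (2.2) and (2.3) with $\mu=1$ and $L=O(M)$. For $\tilde F=F-\frac14\|\mathbf x\|^2$, inequality (2.2) gives

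$$D_{\tilde F}\ge\tfrac12D_F,\qquad\|\nabla\tilde F(\mathbf x)-\nabla\tilde F(\mathbf x')\|\le\|\nabla F(\mathbf x)-\nabla F(\mathbf x')\|.$$

So $\tilde F$ can be interpolated with $L'=2L$ at $\mathbf x^0,\dots,\mathbf x^{k_1}$ and at the minimizer of $F$. Adding $\frac14\|\mathbf x\|^2$ back yields a function with condition number at most $4L+1$. It has the same minimum as $F$ and, by (2.1), the same iterates up to $k_1$.

We have $F(\mathbf 0)\le256$, and (2.5) with $\bar{\mathbf u}=(1,0)^T$ gives $\min F\ge-1/2$. The error at $k_1$ is at least 3, which exceeds one hundredth of the initial error. It remains to take $M$ equal to a small constant multiple of $\kappa$. □

## 6. Conclusion

Under (A) and with exact line searches, the parameters in the approach of [14] do not affect the iteration bound for the BFGS method when $\mathbf A$ has independent columns. Without that condition, a single linear variable can make the cost grow at least like $(M/\varepsilon)^{1/3}$ in the range $\mathrm{const}/\sqrt M\le\varepsilon\le1/10$. For two nonlinear variables, the worst possible growth is $\sqrt M$ up to logarithmic factors. The slow progress in our example takes place far from the solution, at a constraint that is inactive there, so regularity conditions at the solution cannot exclude it.

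The upper bound relies on the planar identity (3.3), and both bounds use exact line searches. We have not determined the worst growth for $n\ge3$ or for inexact line searches, nor whether the logarithmic factors in Theorem 3.1 can be reduced.
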